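# Minimax estimation of integrated volatility in presence of jumps with a fine grid of activity indices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jacod and Todorov [8] estimate integrated volatility from $n$ observations at rate $\sqrt n$ when the jumps are stable-like, with activity indices on a grid $\{2-j\rho\}$ of unknown but fixed mesh. We determine how small the mesh can be. The results are uniform over Itô semimartingales with bounded characteristics, stable-like left and right tails, and volatility and jump intensities that are $1/2$-Hölder in conditional mean square. If the mesh is only known to be at least $\rho_n\to0$, the rate $\sqrt n$ is attainable when $\liminf\rho_n^2\log n>8\log2$, and no estimator attains it when $\limsup\rho_n^2\log n<8\log 2$. If the grid is replaced by the inequalities $\beta_m\le2-m\rho_n$, the constant becomes $16\log2$. In both cases, uniformly consistent estimation is possible if and only if $\rho_n(\log n)^2\to\infty$. For a known small mesh $\rho$, the minimax error is of order $n^{-1/2}+\cosh(\frac14\rho\log n)^{-1-2/\rho}$, up to powers of $\log n$ in the second term. A similar formula holds without the grid.

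**AMS subject classifications:** 62M05, 62C20, 60G51, 41A17.

**Keywords:** Exponential Sums, Integrated Volatility, Itô Semimartingale, Jump Activity, Minimax Lower Bound, Stable Process.

## 1 Introduction

This paper concerns the limits of rate-efficient estimation of the integrated volatility $C=\int_0^1\sigma_s^2\,ds$ of an Itô semimartingale $X$ with jumps of infinite variation. The process is observed without noise at the times $j/n$.

Without structural assumptions on such jumps, the rate $\sqrt n$ is out of reach [6]. Jacod and Todorov [8] recover it when the small jumps behave like a superposition of stable processes with indices $\beta_1>\dots>\beta_M$. Their Assumption (B) requires all the numbers $2-\beta_m$ to be multiples of an unknown mesh, and their estimator uses a lower bound $\rho$ for that mesh. Any fixed $\rho>0$ is allowed. They suggest, with some reservation, taking $\rho$ small in order to approximate random and time-varying indices.

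This raises two questions. First, how small can $\rho$ be, relative to $n$, before every estimator loses the rate $\sqrt n$? Second, what is the best accuracy beyond that point?

We answer the first question with a sharp constant. Under the uniform assumptions of Section 2, the transition occurs at $\rho^2\log n=8\log2$. In other words, as $\rho\to0$, rate-efficiency requires a sample of size
$$n=2^{(8+o(1))/\rho^2}.$$
Knowing the mesh exactly does not change this. If one drops the grid and keeps only its consequence $\beta_m\le2-m\rho$, the number 8 becomes 16.

We answer the second question, up to logarithmic factors, for a known grid and for the model without a grid. The model of [8] lies between these two. The error is a power of $n$ with an explicit exponent when $\rho$ is of order $1/\log n$. Uniform consistency is lost when $\rho$ is of order $1/(\log n)^2$. All lower bounds use only sums of a Brownian motion and symmetric stable processes with indices in $[1,2)$.

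The method is to reduce the problem to recovering the constant term of a sum of exponentials from noisy values on an interval. The least favorable sums come from the addition theorem for Legendre polynomials. The matching inequality comes from the Schrödinger operator with a $\cosh^{-2}$ potential, whose bound states have equally spaced decay rates.

Section 2 gives the setting and reviews earlier work. Section 3 introduces the initial estimators, and Section 4 states the minimax results. Section 5 contains the proofs.

## 2 Estimating integrated volatility uniformly

### 2.1 The setting

The process $X$ is a one-dimensional Itô semimartingale on a filtered space $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,1]},\mathbb P)$. Its continuous martingale part is $\int_0^t\sigma_s\,dW_s$, and its spot Lévy measures are $F_t$. Its drift, for the truncation $x1_{\{|x|\le1\}}$, is $b_t$. We write
$$c_t=\sigma_t^2,\qquad \Delta=1/n,\qquad \ell=\log n,\qquad \Delta_jX=X_{j\Delta}-X_{(j-1)\Delta}.$$

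For a class $\mathcal C$ of such processes, the *minimax error* $R_n(\mathcal C)$ is the infimum of all $\varepsilon>0$ for which some estimator $\widehat C$, based on $(X_{j\Delta})_{0\le j\le n}$, satisfies
$$\sup_{X\in\mathcal C}\ \mathbb P(|\widehat C-C|>\varepsilon)\le 1/4 .$$

### 2.2 Earlier results

Suppose only that the jump activity is at most $\beta\in(1,2)$. Jacod and Reiss [6] proved that the minimax error is then at least of order $(n\log n)^{-(2-\beta)/2}$, and Y. Liu [12] has recently removed the logarithm.

With a single stable-like index, rate-efficient estimators were constructed in [7]. Another construction, for indices below $8/5$, is in [2]. Models with several indices were studied in [1], and [8] obtains the rate $\sqrt n$ for them under the grid assumption. Microstructure noise is treated in [9]. The paper [11] uses the grid assumption for spot volatility, and also proposes to decrease the mesh when needed. For Lévy processes, Mies [13] obtains efficiency with a fixed number of arbitrary indices larger than $\beta_1/2$. These limit theorems all keep the indices fixed as $n\to\infty$. We know of no earlier lower bound in terms of the mesh.

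Our proofs borrow several ideas. Local empirical characteristic functions are used as in [7, 8]. Combining frequencies to cancel Gaussian terms is an idea of Reiß [16]. As in [6], the two hypotheses of a lower bound have characteristic exponents that are close up to frequencies slightly above $\sqrt n$. Our Legendre construction is a variant of Dolph's Chebyshev construction [5], and our inequalities belong to the theory of Müntz polynomials [3]. A related extrapolation problem, without a constraint on the exponents, is solved in [4].

### 2.3 The assumptions

We fix $r\in[0,1)$ and $\Gamma>0$ throughout.

**Assumption (H):** *There are finitely many numbers $2>\beta_1>\dots>\beta_M>0$ and nonnegative progressively measurable processes $a^{m,\pm}$ with the following properties. With $\gamma_m=2-\beta_m$ and $\|a\|=\sum_{m,\pm}|a^{m,\pm}|/\gamma_m$,*
$$\Big|F_t(\{y:\pm y>x\})-\sum_{m}a^{m,\pm}_t x^{-\beta_m}\Big|\le\Gamma x^{-r}\qquad(0<x\le1),\tag{2.1}$$
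$$|b_t|\le\Gamma,\qquad c_t\le\Gamma,\qquad\|a_t\|\le\Gamma,\tag{2.2}$$
$$\mathbb E\big(|c_{t+s}-c_t|^2+\|a_{t+s}-a_t\|^2\mid\mathcal F_t\big)\le\Gamma s.\tag{2.3}$$

We always take $0<\rho\le\bar\rho:=(1-r)/(3-r)$, so that $\rho\le1/3$. Among the processes satisfying (H), we consider three classes.

- $\mathcal G_\rho$ (known grid): all $\gamma_m$ are multiples of $\rho$.
- $\mathcal B_\rho$ (unknown grid, as in [8]): all $\gamma_m$ are multiples of some $\rho'\ge\rho$.
- $\mathcal U_\rho$ (no grid): $\gamma_m\ge m\rho$ for all $m$.

Clearly $\mathcal G_\rho\subset\mathcal B_\rho\subset\mathcal U_\rho$. The number $M$ is unspecified in each class, and $\beta_1$ may be as large as $2-\rho$.

**Remark 1** *The weights $1/\gamma_m$ keep $\int(x^2\wedge1)F_t(dx)$ bounded, uniformly in the indices. Assumption (H) is a uniform counterpart of Assumption (A) of [8], but neither implies the other. We expand the two tails separately, whereas (A) expands their sum. On the other hand, we need no semimartingale structure for $\sigma$ and no regularity for $b$. The processes used in our lower bounds satisfy both assumptions.*

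## 3 Initial Estimators

Split $\{1,\dots,n\}$ into $\lfloor\sqrt n\rfloor$ consecutive blocks $I$, whose sizes $k_I$ differ by at most one. For $v>0$ put
$$\varphi_I(v)=\frac1{k_I}\sum_{j\in I}e^{iv\Delta_jX},\qquad Y(v)=-\frac2{v^2}\sum_Ik_I\log\Big(|\varphi_I(v)|\vee\frac12\Big).\tag{3.1}$$
The variable $Y(v)$ estimates $C$ with a bias $\sum_m\Phi_mv^{-\gamma_m}$, where
$$\Phi_m=2\chi(\beta_m)\,\Delta\sum_{j=0}^{n-1}(a^{m,+}_{j\Delta}+a^{m,-}_{j\Delta}),\qquad\chi(\beta)=\beta\int_0^\infty\frac{1-\cos y}{y^{1+\beta}}\,dy.$$
The function $(2-\beta)\chi(\beta)$ is bounded on $(0,2)$ and bounded away from zero on $[1,2)$. Hence $\sum_m\Phi_m\le K_0$ for a constant $K_0\ge\Gamma+1$ depending only on $\Gamma$.

Removing this bias greatly amplifies any error that depends on $v$. We therefore first make the Brownian contribution almost independent of $v$. Let $J=\lceil\ell\rceil$ and $L=\ell/2-3\log\ell$, and set
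$$\omega_k=\frac{2(-1)^{k-1}(J!)^2}{(J-k)!\,(J+k)!},\qquad\widehat Y(t)=\sum_{k=1}^J\omega_kY(ke^t)\qquad(0\le t\le L).$$
The $\omega_k$ are the Lagrange weights for evaluation at $0$ from the nodes $1^2,\dots,J^2$. Thus
$$\sum_k\omega_k=1,\qquad\sum_k\omega_kk^{2q}=0\quad(1\le q<J).\tag{3.2}$$
The weights alternate in sign, and $2\ge|\omega_1|\ge|\omega_2|\ge\cdots$. Therefore, for $\gamma\ge0$,
$$1/J\le|\omega_1|-|\omega_2|\le\mu(\gamma):=\sum_k\omega_kk^{-\gamma}\le2.\tag{3.3}$$

An *exponential sum* is a finite sum $f(t)=\sum_\gamma f_\gamma e^{-\gamma t}$ with real coefficients and exponents $\gamma\ge0$. Its constant term is $f(\infty)$. We use the notation
$$|f|_1=\sum_\gamma|f_\gamma|,\qquad\|f\|_\kappa=\int_0^Le^{\kappa t}|f(t)|\,dt,$$
the second also for other functions on $[0,L]$.

**Theorem 2** *For $X\in\mathcal U_\rho$ and $n\ge n_0$, there are a variable $Q_n$ with $\mathbb E|Q_n-C|\le K/\sqrt n$ and an event $\Omega_n\subset\{|Q_n|\le K_0\}$ such that the following holds. With*
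$$B(t)=Q_n+\sum_m\mu(\gamma_m)\Phi_me^{-\gamma_mt},\qquad\Lambda_n=\{\Phi_1e^{-\gamma_1L}\le K_0e^{-2\rho L}\},$$
*we have*
$$\mathbb E\big(\|\widehat Y-B\|_{1+\rho/2}\,1_{\Omega_n}\big)\le K\ell^3,\qquad\mathbb E\big(\|\widehat Y-B\|_{1+\rho}\,1_{\Omega_n\cap\Lambda_n}\big)\le K\ell^3.\tag{3.4}$$
*The constants $K$ and $n_0$ depend only on $r$ and $\Gamma$, and $\mathbb P(\Omega_n)\to1$ uniformly in $\rho$ and $X$.*

When $M=0$ we take $\Lambda_n=\Omega$. The second bound in (3.4) says that the noise is smaller when the most active component is weak. It is needed only for $\mathcal B_\rho$.

## 4 Minimax Rates

Given one of the three classes and a number $\kappa$, the final estimator is constructed as follows.

**Step 1:** Let $\mathcal M$ be the set of exponential sums with $|f|_1\le3K_0$ whose nonzero exponents form an admissible family $(\gamma_m)$ for the class.

**Step 2:** Choose $\widehat B\in\mathcal M$ with $\|\widehat Y-\widehat B\|_\kappa<\inf_{f\in\mathcal M}\|\widehat Y-f\|_\kappa+1$. For measurability, take the first such element of a fixed countable dense subset of $\mathcal M$.

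**Step 3:** Set $\widehat C=\widehat B(\infty)$.

The rates are expressed through
$$\psi_n(\rho,h)=\Big(\cosh\frac{h\log n}4\Big)^{-(2+\rho)/h}.$$

**Theorem 3** *There are constants $K$ and $n_0$, depending only on $r$ and $\Gamma$, such that for all $n\ge n_0$ and $0<\rho\le\bar\rho$,*
$$\frac1K\Big(\frac1{\sqrt n}+\frac{\psi_n(\rho,h)}{(\log n)^K}\Big)\le R_n(\mathcal C)\le K\Big(\frac1{\sqrt n}+(\log n)^K\psi_n(\rho,h)\Big).\tag{4.1}$$
*Here $h=\rho$ if $\mathcal C=\mathcal G_\rho$, and $h=\rho/2$ if $\mathcal C=\mathcal U_\rho$.*

The next theorem describes the three critical scales. Parts (a) and (c) also cover the unknown grid of [8].

**Theorem 4** *Let $\rho_n\in(0,\bar\rho]$, and let $\mathcal C_n$ be one of the sequences $\mathcal G_{\rho_n}$, $\mathcal B_{\rho_n}$, $\mathcal U_{\rho_n}$.*

*(a) Put $s_*=8\log2$ in the first two cases and $s_*=16\log2$ in the third. If $\liminf\rho_n^2\log n>s_*$, then $\sqrt n\,R_n(\mathcal C_n)$ is bounded. If $\limsup\rho_n^2\log n<s_*$, then $\sqrt n\,R_n(\mathcal C_n)\to\infty$.*

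*(b) If $\rho_n\log n\to\lambda\in(0,\infty)$, then*
$$R_n(\mathcal G_{\rho_n})=n^{-\alpha(\lambda)+o(1)},\qquad R_n(\mathcal U_{\rho_n})=n^{-\alpha(\lambda/2)+o(1)},\qquad\alpha(\lambda)=\frac2\lambda\log\cosh\frac\lambda4.$$

*(c) $R_n(\mathcal C_n)\to0$ if and only if $\rho_n(\log n)^2\to\infty$.*

Thus no modification of the de-biasing procedure of [8] can be uniformly rate-efficient when the grid has more than $(1+\varepsilon)\sqrt{\log n/(8\log2)}$ points in $[1,2)$. This remains so when the grid is known and the volatility and intensities are constant.

**Remark 5** *Three points are left open: the critical case in (a), the powers of $\log n$ in (4.1), and the exact exponent for $\mathcal B_{\rho_n}$ in (b). For the last one, the inclusions between the classes give the bounds $\alpha(\lambda/2)$ and $\alpha(\lambda)$.*

## 5 Proofs

Unless otherwise stated, $K$ and the constants in $O(\cdot)$ depend only on $r$ and $\Gamma$, and $K$ may vary between occurrences. The integer $n$ is large enough, depending on the same quantities.

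### 5.1 Estimates

Here and in Subsection 5.2 we assume $X\in\mathcal U_\rho$. Define
$$\Theta_t(v)=-\sum_m\chi(\beta_m)(a^{m,+}_t+a^{m,-}_t)v^{\beta_m}+i\sum_m\beta_m(a^{m,+}_t-a^{m,-}_t)\int_0^1\frac{\sin vx-vx}{x^{1+\beta_m}}\,dx.$$

**Lemma 6** *There is a progressively measurable process $\tilde b$ with $|\tilde b|\le K$ such that, for $v\ge1$,*
$$\int(e^{ivx}-1-ivx1_{\{|x|\le1\}})F_t(dx)=iv\tilde b_t+\Theta_t(v)+O(v^{1-\rho}),\tag{5.1}$$
$$|\Theta_t(v)|\le Kv^{2-\rho},\qquad|\Theta_t(v)-\Theta_s(v)|\le Kv^{2-\rho}\|a_t-a_s\|.\tag{5.2}$$

**Proof.** We have $|\sin y-y|\le2(y\wedge y^3)$ for $y>0$, and $x^{-1-\beta_m}\le x^{-3+\rho}$ on $(0,1]$. Together with $\chi(\beta_m)\le K/\gamma_m$, this gives (5.2).

For (5.1), by symmetry it suffices to treat positive jumps. Those larger than 1 contribute $O(1)$. On $(0,1]$ write
$$F_t(dx)=\sum_m\beta_ma_t^{m,+}x^{-1-\beta_m}dx+R(dx).$$
The first part contributes the terms of $\Theta_t(v)$ containing $a^{m,+}$, up to $O(1)$. By (2.1), the function $\bar R(x)=R((x,1])$ satisfies $|\bar R(x)|\le2\Gamma x^{-r}$. By Fubini's theorem, the contribution of $R$ is
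$$-iv\int_0^1\bar R(x)\,dx+\int_0^1ive^{ivx}\bar R(x)\,dx.$$
The first term goes into $iv\tilde b_t$. In the second, the integral over $(0,\eta]$ is $O(v\eta^{1-r})$. The integral over $(\eta,1]$ equals $\int_{(\eta,1]}(e^{ivy}-e^{iv\eta})R(dy)$, which is $O(\eta^{-2})$. The choice $\eta=v^{-1/(3-r)}$ makes both $O(v^{1-\bar\rho})$. $\square$

Put
$$X^c_t=\int_0^t(b_s+\tilde b_s)\,ds+\int_0^t\sigma_s\,dW_s,\qquad X^d=X-X_0-X^c.$$
Fix $v\in[1,\sqrt n]$. Write $\mathbb E_j=\mathbb E(\cdot\mid\mathcal F_{(j-1)\Delta})$ and $\theta_j=\Theta_{(j-1)\Delta}(v)$, and set
$$Z_j=e^{iv\Delta_jX^c},\qquad\xi_j=e^{-\Delta\theta_j}e^{iv\Delta_jX}-Z_j,\qquad\pi_j=\big(|\mathrm{Re}\,\theta_j|+v^{2-2\rho}\big)^{1/2}.$$

**Lemma 7** *We have*
$$\mathbb E_j|\xi_j|^2\le K\Delta\pi_j^2,\qquad|\mathbb E_j\xi_j|\le K\Delta\pi_j,\qquad\big|\mathbb E_jZ_j-e^{-\Delta v^2c_{(j-1)\Delta}/2}\big|\le K\sqrt\Delta.$$

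**Proof.** Let $\tau=(j-1)\Delta$ and $\lambda=-v^2c_\tau/2$. Denote by $\Psi^c_s$ and $\Psi^d_s$ the spot characteristic exponents of $X^c$ and $X^d$, at frequency $v$ and time $\tau+s$. The exponent of $X$ is their sum. For $s\le\Delta$, Lemma 6, (2.3) and $v\sqrt\Delta\le1$ give
$$\mathbb E_j|\Psi^c_s-\lambda|^2\le Kv^2,\qquad\mathbb E_j|\Psi^d_s-\theta_j|\le Kv^{1-\rho}.$$
The processes
$$N^c_s=e^{-s\lambda+iv(X^c_{\tau+s}-X^c_\tau)},\qquad N^d_s=e^{-s\theta_j+iv(X^d_{\tau+s}-X^d_\tau)}$$
are bounded by $K$ on $[0,\Delta]$. By Itô's formula,
$$\mathbb E_jN^c_s=1+\int_0^s\mathbb E_j\big(N^c_u(\Psi^c_u-\lambda)\big)\,du=1+O(\Delta v),$$
which proves the third bound.

In the same way, $\mathbb E_jN^d_s=1+O(\Delta v^{1-\rho})$. Since $|N^d_s|^2=e^{2s|\mathrm{Re}\,\theta_j|}$, it follows that $\mathbb E_j|N^d_s-1|^2\le K\Delta\pi_j^2$. As $\xi_j=e^{\Delta\lambda}N^c_\Delta(N^d_\Delta-1)$, this proves the first bound.

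Finally, apply Itô's formula to $N^cN^d$ and subtract the formula for $N^c$:
$$e^{-\Delta\lambda}\,\mathbb E_j\xi_j=\int_0^\Delta\mathbb E_j\Big(N^c_s(N^d_s-1)(\Psi^c_s-\lambda)+N^c_sN^d_s(\Psi^d_s-\theta_j)\Big)ds.$$
By the Cauchy–Schwarz inequality, the modulus of the right side is at most $K\Delta(\sqrt\Delta\,\pi_jv+v^{1-\rho})\le K\Delta\pi_j$. $\square$

### 5.2 Proof of Theorem 2

1\) Put
$$Q_n=\sum_j(\Delta_jX^c)^2-\sum_I\frac1{k_I}\Big(\sum_{j\in I}\Delta_jX^c\Big)^2.$$
The coefficients of $X^c$ are bounded. So the first sum differs from $C$ by $O(n^{-1/2})$ in $L^1$, and the second has expectation $O(n^{-1/2})$.

The largest frequency used is $v_n=Je^L\le2\sqrt n/\ell^2$. Let $\Omega_n$ be the event on which
$$|Q_n|\le K_0,\qquad\max_j|\Delta_jX^c|\le\ell\sqrt\Delta,\qquad\max_I\frac1{k_I}\sum_{j\in I}\big(2\wedge v_n|\Delta_jX|\big)\le\frac1{10}.$$
Each condition has probability tending uniformly to 1. For the first, use Markov's inequality. For the second, use the exponential inequality for continuous martingales. For the third, use Azuma's inequality and the bound $\mathbb E_j(2\wedge v_n|\Delta_jX|)\le Kv_n\sqrt\Delta\to0$.

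2\) Define $\varphi^c_I$ and $Y^c$ by (3.1), with $X^c$ in place of $X$. On $\Omega_n$, we have $|\varphi_I^c(z)-1|<1/3$ for complex $z$ with $|z|\le\sqrt n/(4\ell)$. Hence $Y^c$ extends to this disc as the even holomorphic function
$$-z^{-2}\sum_Ik_I\big(\log\varphi^c_I(z)+\log\varphi_I^c(-z)\big).$$
Its value at $0$ is $Q_n$, and it is bounded by $K\ell^2$ by the maximum principle. Moreover $v_n$ is less than one third of the radius. Cauchy's estimates and (3.2) therefore give, on $\Omega_n$,
$$\Big|\sum_k\omega_kY^c(ke^t)-Q_n\Big|\le K\ell^39^{-J}\le K\ell^3n^{-2}\qquad(0\le t\le L).\tag{5.3}$$

3\) Let $1\le v\le v_n$, and let $s$ be a number with $v^{1-\rho}\le s\le K\sqrt n$. We claim that
$$\mathbb E\Big(\Big|Y(v)-Y^c(v)-\sum_m\Phi_mv^{-\gamma_m}\Big|\,1_{\Omega_n\cap\{\Delta\sum_j\pi_j^2\le s^2\}}\Big)\le\frac{Ks}{v^2}.\tag{5.4}$$

Let $\xi_j'$ be $\xi_j$ multiplied by the indicator of $\{\Delta\sum_{q\le j}\pi_q^2\le s^2\}$, which is $\mathcal F_{(j-1)\Delta}$-measurable. On the event in (5.4) we have $\xi'_j=\xi_j$ for all $j$. Lemma 7 yields
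$$\sum_j\mathbb E_j|\xi'_j|^2\le Ks^2,\qquad\sum_j|\mathbb E_j\xi_j'|^2\le K\Delta s^2,\qquad\sum_j|\mathbb E_j\xi'_j|\le Ks.\tag{5.5}$$

For a block $I$ starting at time $\tau_I$, and for $j\in I$, put
$$U_I=e^{-\Delta v^2c_{\tau_I}/2},\qquad w_j=\Delta(\theta_j-\Theta_{\tau_I}(v)),\qquad d_j=\mathbb E_jZ_j/U_I-1.$$
These variables are bounded. Each block lasts $O(\sqrt\Delta)$, so (2.3), (5.2) and Lemma 7 give
$$\mathbb E|w_j|^2\le K\Delta^{5/2}v^{4-2\rho}\le K\Delta^{3/2}s^2,\qquad\mathbb E|d_j|^2\le K\sqrt\Delta.\tag{5.6}$$
Set
$$A_I=\frac{\varphi^c_I(v)}{U_I}-1,\qquad S_I=\frac1{k_IU_I}\sum_{j\in I}\big(e^{w_j}\xi'_j+(e^{w_j}-1)Z_j\big).$$
Split each summand in these averages into its conditional mean and a martingale difference. Then (5.5) and (5.6) imply
$$\sum_Ik_I\,\mathbb E|A_I|^2\le K\sqrt n,\qquad\sum_Ik_I\,\mathbb E|S_I|^2\le Ks^2/\sqrt n.\tag{5.7}$$

On the event in (5.4), we have $\varphi_I(v)=e^{\Delta\Theta_{\tau_I}(v)}U_I(1+A_I+S_I)$. Both $\varphi_I(v)$ and $\varphi^c_I(v)$ are within $1/10$ of $1$ there, and $\Delta v_n^2\to0$. So $|A_I|$ and $|A_I+S_I|$ are at most $1/2$, and
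$$\log|\varphi_I(v)|-\log|\varphi^c_I(v)|=\Delta\,\mathrm{Re}\,\Theta_{\tau_I}(v)+\mathrm{Re}\,S_I+O\big(|S_I||A_I|+|S_I|^2\big).$$
By (5.7), the remainders, multiplied by $k_I$ and summed, have expectation $O(s)$.

Next, $k_IS_I=\sum_{j\in I}(w_j+\eta_j)$, where
$$\eta_j=\big(e^{w_j}\xi'_j+(e^{w_j}-1)Z_j\big)/U_I-w_j.$$
We have
$$|\eta_j|\le K(|\xi_j'|+|w_j|),\qquad|\mathbb E_j\eta_j|\le K\big(|\mathbb E_j\xi'_j|+|w_j||d_j|+|w_j|^2\big).$$
Hence $\sum_j\mathbb E|\eta_j|^2\le Ks^2$ and $\sum_j\mathbb E|\mathbb E_j\eta_j|\le Ks$, so that $\mathbb E|\sum_j\eta_j|\le Ks$. The remaining terms add up to
$$\Delta\sum_j\mathrm{Re}\,\theta_j=-\frac{v^2}2\sum_m\Phi_mv^{-\gamma_m}.$$
This proves (5.4).

4\) We have
$$\Delta\sum_j\pi_j^2=\frac12\sum_m\Phi_mv^{2-\gamma_m}+v^{2-2\rho}\le Kv^{2-\rho}.$$
So (5.4) with $s=Kv^{1-\rho/2}$, together with (5.3), gives the first bound in (3.4).

On $\Lambda_n$ we have $\Phi_1v^{2\rho-\gamma_1}\le K_0J$ for $1\le v\le v_n$. Also $\gamma_m\ge2\rho$ for $m\ge2$. On this event we may therefore take $s=K\sqrt J\,v^{1-\rho}$, which gives the second bound. $\square$

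### 5.3 Two inequalities for exponential sums

In this subsection $L\ge5$ and $\kappa\in[1,2]$ are arbitrary, and the constants are absolute.

**Proposition 8** *Let $0<h\le1/2$. Let $f$ be an exponential sum whose nonzero exponents $\gamma_1<\gamma_2<\cdots$ satisfy $\gamma_j\ge jh$. Then*
$$|f(\infty)|\le Kh^{-2}\big(\cosh(hL/2)\big)^{-2\kappa/h}\big(\|f\|_\kappa+L|f|_1\big).$$

**Proof.** 1) Put $x_0=(L-3)/2\ge1$ and $V(x)=\kappa(\kappa-h)/\cosh^2(hx)$. For $p\in\mathbb C$, let $y$ solve
$$y''=(p^2-V)y,\qquad y(-x_0)=1,\qquad y'(-x_0)=0,$$
and set $D(p)=y'(x_0)$. The function $D$ is entire. By Gronwall's lemma, its exponential type is at most $2x_0$. Let $p_*=\sqrt{V(x_0)}$.

2\) We first show that
$$|D(p)|\le\sqrt{\kappa^2-p^2}\qquad\text{when }p^2\text{ is real and }p^2\le p_*^2.\tag{5.8}$$
By continuity we may assume $p^2<p_*^2$. Then $g=V-p^2$ is positive on $[-x_0,x_0]$, increases up to $0$, and decreases afterwards. On $[-x_0,0]$ we have $(y^2+y'^2/g)'=-g'y'^2/g^2\le0$. On $[0,x_0]$ we have $(gy^2+y'^2)'=g'y^2\le0$. Thus $y'(x_0)^2\le g(0)$, which gives (5.8).

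3\) For $p=\kappa$, the function $u(x)=\cosh^{\kappa/h}(hx)$ solves the differential equation. Hence
$$y(x)=u(x)\Big(\frac1{u(x_0)}+u'(x_0)\int_{-x_0}^xu^{-2}\Big).$$
We have $u'=\kappa\tanh(hx)\,u$, $\tanh(hx_0)\ge h/2$ and $u(x)\le e^{\kappa|x|}$. Therefore
$$D(\kappa)\ge u'(x_0)^2\int_{-1}^1u^{-2}\ge\frac{h^2}K\big(\cosh(hL/2)\big)^{2\kappa/h}.\tag{5.9}$$

4\) We now locate some zeros of $D$. The negative eigenvalues of the Pöschl–Teller operator $-d^2/dx^2-V$ on $\mathbb R$ are $-(\kappa-jh)^2$, for the integers $1\le j<\kappa/h$; see [10, §23]. Inserting Neumann conditions at $\pm x_0$ can only lower the min-max values [15, §XIII.15]. After this decoupling, the two outer operators are bounded below by $-p_*^2$.

So, whenever $\kappa-jh>p_*$, the $j$-th Neumann eigenvalue on $[-x_0,x_0]$ is at most $-(\kappa-jh)^2$. It is also at least $-V(0)>-\kappa^2$. Write it as $-z_j^2$ with $z_j>0$. These eigenvalues are simple, so the $z_j$ are distinct zeros of $D$, and
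$$\kappa-jh\le z_j<\kappa.$$

5\) Put $p_j=\kappa-\gamma_j$. If $p_j>p_*$, then $z_j$ is defined and $p_j\le z_j$. We move the zero $z_j$ to $p_j$ by setting
$$H(p)=D(p)\Big(\frac{\sinh p}p\Big)^3\prod_{j:\,p_j>p_*}\frac{(p-p_j)(\kappa-z_j)}{(p-z_j)(\kappa-p_j)}.$$
This function is entire, of exponential type at most $L$. It vanishes at every $p_j>p_*$, and $H(\kappa)\ge D(\kappa)$.

When $\mathrm{Re}\,p\le p_*$, every factor in the product has modulus at most 1. By (5.8), it follows that $|H|\le K$ on $[0,p_*]$, and that $|H(i\xi)|\le K(1+|\xi|)^{-2}$ for real $\xi$. The Paley–Wiener theorem and Fourier inversion give
$$H(p)=\int_{-L}^Le^{pt}w(t)\,dt,\qquad|w|\le K.$$

Let $G(t)=\sum_{\gamma\le\kappa}f_\gamma e^{(\kappa-\gamma)t}$. For $t\le0$ we have $|G(t)|\le|f|_1$. For $t\ge0$ we have $|G(t)|\le e^{\kappa t}|f(t)|+|f|_1$. Integrating $G$ against $w$ yields
$$|f(\infty)|H(\kappa)\le\Big|\int_{-L}^LGw\Big|+K|f|_1\le K(\|f\|_\kappa+L|f|_1).$$
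We conclude by (5.9). $\square$

The second inequality is a direct consequence of the classical Müntz distance formula.

**Lemma 9** *Let $f$ be an exponential sum with set of exponents $S$, and let $\gamma_*\in[0,1/2]$. Then*
$$|f_{\gamma_*}|\le Ke^{-(\kappa-\gamma_*)L}\big(\|f\|_\kappa+L|f|_1\big)\prod_{\gamma\in S\setminus\{\gamma_*\},\ \gamma<\kappa}\frac{2\kappa-\gamma-\gamma_*}{|\gamma-\gamma_*|}.$$

**Proof.** Let $G(t)=\sum_{\gamma<\kappa-1/L}f_\gamma e^{(\kappa-\gamma)t}$. Its norm in $L^1(-\infty,L)$ is at most $\|f\|_\kappa+4L|f|_1$. By Young's inequality, the same bound holds for the $L^2(-\infty,L)$ norm of $t\mapsto\int_{t-1}^tG$. This averaging multiplies each coefficient by a number in $[1/3,1]$.

For distinct positive numbers $p,p_1,\dots,p_N$, the distance in $L^2(-\infty,L)$ from $e^{pt}$ to the span of the $e^{p_jt}$ is
$$\frac{e^{pL}}{\sqrt{2p}}\prod_j\frac{|p-p_j|}{p+p_j};$$
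see [3, §4.2], after the substitution $x=e^{t-L}$. Apply this with $p=\kappa-\gamma_*$. The additional factors in the statement, those with $\kappa-1/L\le\gamma<\kappa$, are at least 1. $\square$

### 5.4 Proofs for the lower bounds

In this subsection $\kappa=1+\rho/2$ and $L'=\ell/2+\log\ell$.

Let $f$ be an exponential sum with $|f|_1\le1$ and with nonzero exponents in $[\rho,1]$. Write $f_\gamma^+$ and $f_\gamma^-$ for the positive and negative parts of its coefficients. Define two Lévy processes $X^\pm$ by
$$\mathbb E\,e^{ivX^\pm_t}=\exp\Big(-\frac{t\delta}2\Big(v^2+|v|^{2-\rho}+\sum_\gamma f_\gamma^\pm|v|^{2-\gamma}\Big)\Big).$$
Each is the sum of a Brownian motion and independent symmetric stable processes. We fix $\delta>0$, depending only on $\Gamma$, so small that both satisfy (H). Their integrated volatilities differ by $\delta|f(\infty)|$.

**Lemma 10** *Suppose that $\rho\ge\ell^{-2}$ and*
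$$|f^{(k)}(t)|\le\ell^{-4}\min(e^{-t},e^{-\kappa t})\qquad(t\le L',\ k=0,1,2).\tag{5.10}$$
*Then $R_n(\mathcal C)\ge\delta|f(\infty)|/2$ for every class $\mathcal C$ containing $X^+$ and $X^-$.*

**Proof.** 1) Let $p_\pm$ be the density of $X^\pm_\Delta$. We first show that
$$p_-(x)\ge\frac{\rho\Delta}{K(|x|+\sqrt\Delta)^{3-\rho}}.\tag{5.11}$$
The component with exponent $\delta|v|^{2-\rho}/2$ has a Lévy density $\nu(y)\asymp\rho|y|^{-3+\rho}$. Its jumps with $|y|>\sqrt\Delta$ on $[0,\Delta]$ form a compound Poisson variable with bounded intensity.

The rest of $X^-_\Delta$ is independent of this variable. It is the sum of a centered Gaussian variable with variance in $[\delta\Delta,2\delta\Delta]$ and an independent variable lying in $[-K\sqrt\Delta,K\sqrt\Delta]$ with probability at least $1/2$. The last fact follows from Chebyshev's inequality, since the Lévy measure is symmetric and integrates $y^2\wedge1$ to at most $K$. So the density $q$ of the rest is at least $1/(K\sqrt\Delta)$ on $[-2\sqrt\Delta,2\sqrt\Delta]$.

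Keep only the event that the compound Poisson variable has exactly one jump. For $x\ge0$ this gives
$$p_-(x)\ge\frac\Delta K\int_{x+\sqrt\Delta}^{x+2\sqrt\Delta}\nu(y)\,q(x-y)\,dy.$$
By symmetry, (5.11) follows for all $x$.

2\) Write the characteristic function of $X_\Delta^\pm$ as $e^{-E_\pm}$, and put $g=e^{-E_+}-e^{-E_-}$. With $E_s=sE_++(1-s)E_-$, we have for $v>0$
$$g(v)=-\frac{\delta\Delta v^2}2f(\log v)\int_0^1e^{-E_s(v)}\,ds.$$
Each $E_s$ is a positive combination of powers $v^\beta$ with $1\le\beta\le2$. Hence, for $k\le2$,
$$|(v\partial_v)^ke^{-E_s}|\le Ke^{-E_s/2}\le Ke^{-\delta\Delta v^2/4}.$$
It follows that, for $v\ne0$ and $k\le2$,
$$|v^kg^{(k)}(v)|\le K\ell^{-4}\Delta\,|v|^{2-\kappa}\,(1\wedge|v|^{\rho/2})\,e^{-\delta\Delta v^2/8}.\tag{5.12}$$
For $|v|\le e^{L'}$ this comes from (5.10). For larger $|v|$ we have $\Delta v^2\ge\ell^2$, and we use $|f^{(k)}|\le1$ together with $|v|^\kappa e^{-\delta\Delta v^2/8}\le\ell^{-4}$.

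3\) Use a smooth dyadic partition of unity to write $g=\sum_{j\in\mathbb Z}g_j$, with $g_j$ supported in $\{2^{j-1}\le|v|\le2^{j+1}\}$. Let $s=(3-\rho)/2=5/2-\kappa$. By (5.12),
$$\|g_j\|_{L^2}+4^j\|g_j''\|_{L^2}\le K\ell^{-4}\Delta\,2^{js}\varepsilon_j,\qquad\varepsilon_j=(1\wedge2^{j\rho/2})\,e^{-\Delta4^j/K}.$$
Let $\check g_j$ be the inverse Fourier transform of $g_j$. Plancherel's theorem bounds $\check g_j$ and $x^2\check g_j$ in $L^2$. Hölder's inequality then gives
$$\big\|(|x|+\sqrt\Delta)^s\check g_j\big\|_{L^2}\le K\ell^{-4}\Delta\,\varepsilon_j\big(1+(2^j\sqrt\Delta)^s\big).$$
The sum of these bounds over $j$ is at most $K\ell^{-4}\Delta(\ell+1/\rho)\le K\Delta\ell^{-2}$. With (5.11), we obtain
$$\int\frac{(p_+-p_-)^2}{p_-}\le\frac K{\rho\Delta}\,\Delta^2\ell^{-4}\le\frac K{n\ell^2}.$$

The total variation distance between the laws of the two samples therefore tends to $0$. An estimator with error below $\delta|f(\infty)|/2$, with probability at least $3/4$ under both laws, would force this distance to be at least $1/2$. $\square$

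**Proposition 11** *If $\rho\ge\ell^{-2}$, then*
$$R_n(\mathcal G_\rho)\ge\ell^{-K}\psi_n(\rho,\rho),\qquad R_n(\mathcal U_\rho)\ge\ell^{-K}\psi_n(\rho,\rho/2).$$

**Proof.** 1) Let $h\in\{\rho,\rho/2\}$ and $N=\lfloor\kappa/h\rfloor\le3\ell^2$. With $P_N$ the Legendre polynomial of degree $N$, put
$$G(t)=P_N\Big(\frac{1+\cosh ht}{\cosh^2(hL'/2)}-1\Big).$$
The addition theorem [17, §15.7] states that, for $x,x'\in[-1,1]$,
$$P_N\Big(xx'+\sqrt{(1-x^2)(1-x'^2)}\cos\phi\Big)=\sum_{|m|\le N}\frac{(N-|m|)!}{(N+|m|)!}P_N^{|m|}(x)P_N^{|m|}(x')\,e^{im\phi}.$$
Here the $P_N^m$ are the real associated Legendre functions, and $P^m_N(-x)=(-1)^{N-m}P_N^m(x)$. Take $x=-x'=\tanh(hL'/2)$ and, by analytic continuation, $\phi=iht$. This gives
$$G(t)=\sum_{|m|\le N}(-1)^{N-m}g_me^{mht},\qquad g_m\ge0.$$
The choice $\phi=\pi$ shows that $\sum_mg_m=1$. From the leading coefficient of $P_N$,
$$g_N=\binom{2N}N4^{-N}\cosh^{-2N}(hL'/2)\ge\frac{\cosh^{-2N}(hL'/2)}{2\sqrt N}.$$

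2\) For $0\le t\le L'$, the argument of $P_N$ lies in $[-1,1]$ and has bounded derivatives. On that interval $|P_N|\le1$. Markov's inequality for polynomials thus gives $|G^{(k)}(t)|\le KN^{2k}$ for $k\le4$. The same bound holds for the part $G_+$ of the sum with $m\ge1$, because the other terms and their derivatives add up to $O(1)$. Put
$$\tilde f(t)=e^{-(\kappa-Nh)L'-Nht}\,G_+(t)=e^{-(\kappa-Nh)L'}\sum_{j=0}^{N-1}(-1)^jg_{N-j}\,e^{-jht}.$$
Then $|\tilde f|_1\le1$, and all exponents are at most $\kappa-h\le1$. For $k\le4$ we get
$$|\tilde f^{(k)}(t)|\le KN^8e^{-\kappa t}\quad(0\le t\le L'),\qquad|\tilde f^{(k)}(t)|\le e^{-t}\quad(t\le0).$$
Since $e^{-hL'}\ge\frac14\cosh^{-2}(hL'/2)$, we also have
$$\tilde f(\infty)\ge\frac{(\cosh(hL'/2))^{-2\kappa/h}}{8\sqrt N}\ge\ell^{-K}\psi_n(\rho,h).$$
The last step uses the fact that
$$t\mapsto\frac{2\kappa}h\log\cosh\frac{ht}2\quad\text{is $\kappa$-Lipschitz}.\tag{5.13}$$

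3\) Let
$$f=\ell^{-K_1}\Big(1+\frac1h\frac d{dt}\Big)\Big(1+\frac1{3h}\frac d{dt}\Big)\tilde f.$$
For a large enough absolute constant $K_1$, we have $|f|_1\le1$ and (5.10). The differential operator multiplies the coefficient of $e^{-jht}$ by $(1-j)(1-j/3)$. So it removes the exponents $h$ and $3h$, preserves the signs for $j\ge4$, and gives $f(\infty)=\ell^{-K_1}\tilde f(\infty)$.

If $h=\rho$, both $X^+$ and $X^-$ belong to $\mathcal G_\rho$. If $h=\rho/2$, the alternation of signs shows that the numbers $\gamma_m$ of $X^+$ lie in $\{\rho,2\rho,3\rho,\dots\}$, while those of $X^-$ lie in $\{\rho,\frac52\rho,\frac72\rho,\dots\}$. Both processes then belong to $\mathcal U_\rho$. Lemma 10 completes the proof. $\square$

The loss of consistency requires a construction without logarithmic losses. Functions of the following type are used for a similar purpose in [14].

**Proposition 12** *For every $A\ge2$ there is $\varepsilon_A>0$ such that $R_n(\mathcal G_\rho)\ge\varepsilon_A$ for all sufficiently large $n$ and all $\rho\le A\ell^{-2}$.*

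**Proof.** Constants may depend on $A$ here. Since $\mathcal G_{k\rho}\subset\mathcal G_\rho$ for integers $k\ge1$, we may assume $\rho\ge\ell^{-2}$. Let
$$\phi(z)=(1-z)^8e^{-A/(1-z)}=\sum_{j\ge0}\phi_jz^j.$$
Its fourth derivative is bounded in the unit disc. By Parseval's identity and the Cauchy–Schwarz inequality, $\sum_jj^3|\phi_j|<\infty$. Put
$$\tilde f(t)=\sum_{j\le1/\rho}\phi_je^{-j\rho t}.$$

For $0\le t\le L'$ we have $1-e^{-\rho t}\le A/\ell$. So $\phi(e^{-\rho t})$ and its first two derivatives in $t$ are $O(1/n)$. The terms with $j>1/\rho$, and their first two derivatives, add up to at most $\rho^3e^{-t}\sum_jj^3|\phi_j|$. Since $\rho L'$ is bounded and $e^{\kappa L'}\le n^{7/12}\ell^2$, we get
$$|\tilde f^{(k)}(t)|\le K\ell^{-6}e^{-\kappa t}\qquad(0\le t\le L',\ k\le2).$$
For $t\le0$ we have $|\tilde f'''(t)|\le K\rho^3e^{-t}$. Integrating from $0$ gives $|\tilde f^{(k)}(t)|\le K\ell^{-6}e^{-t}$ for $k\le2$.

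Thus $f=\tilde f/\sum_j|\phi_j|$ satisfies the conditions of Lemma 10, and $X^\pm\in\mathcal G_\rho$. Its constant term $e^{-A}/\sum_j|\phi_j|$ does not depend on $n$. $\square$

### 5.5 Proofs for the minimax rates

**Proof of Theorem 3.** The classical bound $R_n\ge1/(K\sqrt n)$ follows by comparing two Brownian motions whose variances differ by a small multiple of $n^{-1/2}$.

If $\rho<\ell^{-2}$, then $1/K\le\psi_n(\rho,h)\le1$. In this case (4.1) follows from Proposition 12 and the trivial bound $R_n\le\Gamma$.

Now let $\rho\ge\ell^{-2}$. Proposition 11 gives the lower bound. For the upper bound, use the estimator of Section 4 with $\kappa=1+\rho/2$. On $\Omega_n$ we have $B\in\mathcal M$, by (3.3). So $f=B-\widehat B$ satisfies
$$f(\infty)=Q_n-\widehat C,\qquad|f|_1\le6K_0,\qquad\|f\|_\kappa\le2\|\widehat Y-B\|_\kappa+1.\tag{5.14}$$
By Theorem 2, $\|f\|_\kappa\le\ell^4$ with probability tending uniformly to 1.

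For $\mathcal G_\rho$, the $j$-th nonzero exponent of $f$ is at least $j\rho$. For $\mathcal U_\rho$, the exponents come from two admissible families, so the $j$-th one is at least $\lceil j/2\rceil\rho\ge j\rho/2$. Proposition 8 and (5.13) then give $|\widehat C-Q_n|\le\ell^K\psi_n(\rho,h)$. Since $\mathbb E|Q_n-C|\le K/\sqrt n$, the upper bound follows. $\square$

**Proof of Theorem 4.** We write $\rho$ for $\rho_n$. Part (b) is immediate from Theorem 3, because $\alpha(\lambda)<1/2$.

1\) *Part (a) for $\mathcal G_\rho$ and $\mathcal U_\rho$.* In both cases $s_*=(8\log2)\rho/h$. From $\cosh x\ge e^x/2$ we get
$$\sqrt n\,\psi_n(\rho,h)\le4\exp\Big(\frac{s_*-\rho^2\ell}{4\rho}\Big).$$
If $\liminf\rho^2\ell>s_*$, this is at most $4e^{-\varepsilon\sqrt\ell}$ for some $\varepsilon>0$, and Theorem 3 applies.

Conversely, with $x=h\ell/4$,
$$\log\big(\sqrt n\,\psi_n(\rho,h)\big)\ge\frac2h(x-\log\cosh x)-\frac{\rho\ell}4.$$
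Along a subsequence where $x\to\infty$, the right side equals $(s_*-\rho^2\ell+o(1))/(4\rho)$. Along one where $x$ is bounded, it exceeds a positive multiple of $\ell$. So if $\limsup\rho^2\ell<s_*$, it eventually exceeds any multiple of $\log\ell$, and $\sqrt n\,R_n\to\infty$. Since $\mathcal G_\rho\subset\mathcal B_\rho$, this also proves the negative statement for $\mathcal B_\rho$.

2\) *The upper bound in (a) for $\mathcal B_\rho$.* When $\rho^2\ell>12$, we use the estimator for $\mathcal U_\rho$, since $12>16\log2$. So we may assume, for some fixed $\eta>0$, that
$$8\log2+\eta\le\rho^2\ell\le12.$$
Then $\rho\asymp\ell^{-1/2}$, and
$$\zeta_n:=4^{1/\rho}n^{-\rho/4}\le e^{-\eta/(4\rho)}.$$
Use the estimator for $\mathcal B_\rho$ with $\kappa=1+\rho$, and let $f=B-\widehat B$. By (3.4), outside an event of uniformly vanishing probability, we have (5.14) and
$$\|f\|_\kappa\le\ell^4\ \text{ on }\Lambda_n,\qquad\|f\|_\kappa\le\ell^4e^{\rho L/2}\ \text{ on }\Lambda_n^c.$$
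It suffices to deduce that $f(\infty)=o(n^{-1/2})$, uniformly.

On $\Lambda_n$, Proposition 8 with $h=\rho/2$ gives
$$|f(\infty)|\le\ell^K16^{1/\rho}n^{-(1+\rho)/2}=\ell^K\zeta_n^2\,n^{-1/2}=o(n^{-1/2}).$$

3\) On $\Lambda_n^c$, the first component is strong enough to reveal the mesh. Let $\rho'$ and $\widehat\rho$ be meshes of $B$ and $\widehat B$, both at least $\rho$. Since $\Phi_1\le K_0$, the definition of $\Lambda_n$ gives $\gamma_1<2\rho$. Hence $\gamma_1=\rho'$. It also gives $\Phi_1\ge e^{-\rho L}$.

Let $k\widehat\rho$ be the positive multiple of $\widehat\rho$ closest to $\rho'$, and put $d=|\rho'-k\widehat\rho|$. Suppose $d>0$. Then $f_{\rho'}\ge e^{-\rho L}/J$, by (3.3). The sum $f$ has at most $5/\rho$ exponents. All of them, except $\rho'$ and $k\widehat\rho$, are at distance at least $\rho/2$ from $\rho'$. Lemma 9 with $\gamma_*=\rho'$ gives
$$\frac{e^{-\rho L}}J\le Ke^{-(1-\rho)L}\,\ell^4e^{\rho L/2}\,(8/\rho)^{5/\rho}\max(1,4/d).$$
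Both $\rho L$ and $\rho^{-1}\log(1/\rho)$ are $o(L)$. So, for any fixed $\varepsilon\in(0,1/4)$ and large $n$,
$$d\le e^{-(1-\varepsilon)L}.$$
This bound is trivial when $d=0$.

In $B$, replace each exponent $j\rho'>3\varepsilon$ by $jk\widehat\rho$. Each exponent moves by at most $2d/\rho\le\varepsilon$. The constant term of $f$ is unchanged, and the bound on $|f|_1$ still holds. The norm $\|f\|_\kappa$ changes by at most
$$KL^2\,(d/\rho)\,e^{(1+\rho-2\varepsilon)L}\to0.$$
The nonzero exponents of the modified sum are multiples of $\widehat\rho$, or multiples of $\rho'$ not exceeding $3\varepsilon$.

Apply Lemma 9 to this sum with $\gamma_*=0$. The factor $(2\kappa-\gamma)/\gamma$ is decreasing in $\gamma$, and at least 1 for $\gamma\le\kappa$. With $N=\lceil\kappa/\rho\rceil$, the two families of exponents therefore contribute at most
$$\prod_{1\le j<N}\frac{2N-j}j\le4^N\le16\cdot4^{1/\rho}\qquad\text{and}\qquad\prod_{1\le j\le3\varepsilon/\rho}\frac4{j\rho}\le(4/\varepsilon)^{3\varepsilon/\rho}.$$
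Consequently
$$|f(\infty)|\le\ell^Kn^{-1/2}\,\zeta_n\,(4/\varepsilon)^{3\varepsilon/\rho}.$$
Choose $\varepsilon$ with $3\varepsilon\log(4/\varepsilon)<\eta/8$. The right side is then $o(n^{-1/2})$, which completes the proof of (a).

4\) *Part (c).* If $\rho\ell^2$ is bounded along a subsequence, Proposition 12 rules out uniform consistency in all three classes.

Suppose that $\rho\ell^2\to\infty$. It suffices to treat $\mathcal U_\rho$. We use a linear estimator built from a Chebyshev polynomial $T_N$, as in [18]. Let $N=\lfloor L/10\rfloor$ and
$$q(x)=\frac{T_N(2e^\rho x-1)}{T_N(2e^\rho-1)}=\sum_{j=0}^Nq_jx^j,\qquad\widetilde C=\sum_{j=0}^Nq_j\,\widehat Y(L/2+j).$$
We have $q(1)=1$ and $\sum_j|q_j|\le T_N(2e^\rho+1)\le8^N$. On $[0,e^{-\rho}]$ we have $|q|\le2(1+2\sqrt\rho)^{-N}$.

By (5.3) and (5.4), $\mathbb E(|\widehat Y(t)-B(t)|1_{\Omega_n})\le K\ell e^{-t}$ for $0\le t\le L$. Together with (3.3), this gives
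$$\mathbb E\big(|\widetilde C-Q_n|\,1_{\Omega_n}\big)\le K(1+2\sqrt\rho)^{-N}+K\ell\,8^Ne^{-L/2}.$$
The first term tends to $0$ because $N\sqrt\rho\to\infty$. The second tends to $0$ because $8^N\le e^{L/4}$. Thus $\widetilde C$ is uniformly consistent. $\square$
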